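# Benign and Catastrophic Overfitting under Weight Tying for Linear Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares linear denoiser for low-rank data has a double descent peak at $d=N$ and overfits in a tempered way on both sides of it. The denoiser it approximates is positive semidefinite, so it is natural to build this in by tying the weights, $W=BB^T$. We show that doing so changes the picture in both directions. Let the data have rank $r$, let $B$ have $p$ columns, and let $d/N\to c$. For $p=r$, overfitting is benign at every $c$, including $c=1$. For $p=r+1$ there is a sharp transition at $c=2$. Below it overfitting is benign. Above it the training loss has no minimizer with probability tending to $1/2$, and otherwise the squared distance to the target follows an explicit inverse chi-squared law. For every fixed $p>2r$, overfitting is benign slightly beyond $c=1$, but past a threshold that tends to $1$ as $p$ grows there is no minimizer, and minimizing the training loss sends the test error to infinity. For wide networks we prove this with exponentially high probability at every signal strength.

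## 1 Introduction

Let $X\in\mathbb R^{d\times N}$ be clean training data of rank $r$, and let $Z=X+A$ be a noisy copy. Kausik, Srivastava and Sonthalia (2023) study the minimum-norm least squares denoiser $W_{opt}=XZ^\dagger$. They compare it with the denoiser $W^*$ that minimizes the training loss averaged over the noise. When $d/N\to c$ and the signal grows at a moderate rate, they find a relative excess test error of $c/(1-c)$ for $c<1$ and $1/(c-1)$ for $c>1$.

These two matrices have different structure. The target $W^*$ is positive semidefinite of rank $r$, whereas $W_{opt}$ is not even symmetric. Autoencoders commonly impose the missing structure by using one matrix as both encoder and decoder (Vincent et al., 2010). With $p\ge r$ hidden units, this gives the problem

$$\text{minimize}\quad \mathcal L(W)=\|X-WZ\|_F^2\quad\text{over}\quad W=BB^T,\ B\in\mathbb R^{d\times p}.\tag{1}$$

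This class is smaller than the class of all linear maps and still contains $W^*$, so one might expect it to overfit less. We ask the following.

> **Q.1.** When the weights are tied, (a) what becomes of the peak at $d=N$, and (b) how does overfitting depend on the width?
>
> **Q.2.** What causes this behaviour, and does training encounter it?

**Contributions.**

- Q.1 (a) (**No Peak at $d=N$**) At every fixed width, overfitting is benign on an interval of aspect ratios that extends beyond $c=1$.
- Q.1 (b) (**Spare Units**) For large $c$, the only benign width is $p=r$. With one spare unit the transition is exactly at $c=2$, and we compute the distance to $W^*$ on both sides.
- Q.2 (**Escape to Infinity**) Tied units can reduce the training loss by growing in directions orthogonal to all training inputs. For wide networks with $d\geq N+r$, this rules out a minimizer and makes gradient flow diverge.

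**Paper Structure.** Section 2 gives the setting, Section 3 the theorems, and Section 4 their interpretation. Appendix A contains the proofs.

**Linear Denoisers.** Sonthalia and Nadakuditi (2023) treat rank-one data, and Ghane, Akhtiamov and Hassibi (2026) treat Gaussian data with $N>d$. Ham, Fleissner and Ghoshdastidar (2025) add a bottleneck with untied weights. George and Macris (2026) find that excess rank can raise the test error of a random-feature score model. In these works a minimizer is given by a pseudoinverse or a truncated SVD. *With tied weights, its existence is the first thing in question.*

**Tied Weights.** Cui and Zdeborová (2023) use the replica method to analyse tied denoising autoencoders with bounded width and weight decay. They also report an experiment in which tying helps. Golikov, Gusev and Yarotsky (2026) study gradient flow for tied linear autoencoders without input noise. *Our results concern noisy inputs and no regularization, where tying can either help or be catastrophic.*

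**Problems without Minimizers.** For $p\geq d$, problem (1) is a positive semidefinite Procrustes problem. Its infimum need not be attained, and Woodgate (1996) and Gillis and Sharma (2018) characterize attainment through the solution of an auxiliary problem. Non-attainment is also known for tensors (de Silva and Lim, 2008) and neural networks (Lim, Michałek and Qi, 2019; Le, Riccietti and Gribonval, 2023). Candès and Sur (2020) locate an existence threshold for logistic regression. *To our knowledge, the probability of non-attainment in (1), its dependence on width, and its effect on test error have not been studied.*

**Limitations.** The network is linear, the training noise is Gaussian, and the rank is fixed in the asymptotic results. For two or more spare units, we do not show that our lower and upper thresholds coincide. We do not estimate how fast gradient flow diverges.

## 2 Problem Setup and Notation

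Write the SVD as $X=U\Sigma V^T$, with singular values $\sigma_1\ge\dots\ge\sigma_r=:\sigma$. Let $d/N\to c\in(0,\infty)$. We call $k=p-r$ the number of *spare units*.

**Assumption 1 (Data).** The data are deterministic and $r$ is fixed. Moreover:

1. $\sigma_1\le\alpha\sigma$ for a constant $\alpha$.
2. $\sigma^2=O(N)$ and $\sigma^2/\sqrt N\to\infty$.
3. The test data are $X_{tst}=UL$, where $L\in\mathbb R^{r\times N_{tst}}$ and $\|L\|_F^2=O(N_{tst})$.

**Assumption 2 (Noise).** The entries of $A$ are independent $\mathcal N(0,1/d)$. The test noise is independent of $A$ and has centered, uncorrelated entries of variance $\eta^2/d$, with $\eta>0$ fixed.

**Comparison with assumptions in prior work.** Assumption 1 is essentially the setting of Corollary 2 of Kausik et al. (2023). It permits dependent data and arbitrary distribution shift inside the data subspace. Their noise model is more general. Other levels of Gaussian training noise reduce to ours by rescaling.

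**Terminology.** Averaging over the test noise, the test error of $W$ is

$$\mathcal R(W)=\frac{1}{N_{tst}}\|(I-W)X_{tst}\|_F^2+\frac{\eta^2}{d}\|W\|_F^2 .$$

The benchmark is $W^*=U(I+\frac Nd\Sigma^{-2})^{-1}U^T$ (Kausik et al., 2023, Theorem 4). For a minimizer $W$ of (1), the *relative excess error* is

$$\mathcal E=\frac{\mathcal R(W)-\mathcal R(W^*)}{\mathcal R(W^*)}.$$

Our statements hold for all minimizers simultaneously. If there is none, we set $\mathcal E=\infty$. Indeed, the feasible set of matrices $W$ is closed, so in that case every minimizing sequence has $\|W\|_F\to\infty$ and hence $\mathcal R(W)\to\infty$, with $d$ and $N$ fixed.

Since $\mathcal E$ can be infinite, we use convergence in probability in place of an average over $A$. Overfitting is *benign* if $\mathcal E\to0$ and *catastrophic* if $\mathcal E\to\infty$. For random quantities, $O$, $o$ and $\Omega$ are meant in probability. "With high probability" (w.h.p.) means with probability tending to one.

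## 3 Theoretical Results

**Theorem 1 (Overfitting and Width).** *Under Assumptions 1 and 2, overfitting is benign for all $c$ if $k=0$, and for all sequences of widths $p\geq r$ if $c<1$. For each fixed $k\ge1$ there are thresholds $1<c_k^-\le c_k^+<\infty$, depending only on $k,r,\alpha$, with the following properties.*

1. *If $c<c_k^-$, overfitting is benign.*
2. *If $c>c_k^+$ and $k\le r$, then $\mathcal E=\Omega(N/\sigma^2)$. So overfitting is not benign, and it is catastrophic when $\sigma^2=o(N)$.*
3. *If $c>c_k^+$ and $k>r$, then w.h.p. problem (1) has no minimizer.*
4. *We have $c_1^-=c_1^+=2$ and $\lim_{k\to\infty}c_k^+=1$. If $r=1$, then $c_k^+\le2$ for all $k$.*

*Proof Sketch.* The signal pins down $r$ of the units. The others form a Schur complement $T\succeq0$ of rank at most $k$, which minimizes $\|Y-TD\|_F$ for a Gaussian matrix $D$ and a rank-$r$ target $Y$ built from the noise. We solve this problem over the closure of the set of fits $TD$, which contains units of infinite norm. Exchanging one unit for another, together with the first-order conditions, decides whether infinite units are used.

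Since $\sup_kc_k^+<\infty$, the following is immediate.

**Corollary 1 (Only One Benign Width).** *There is $c_0=c_0(r,\alpha)$ such that, for $c>c_0$ and fixed $p\ge r$, overfitting is benign if and only if $p=r$. For $r=1$, the smallest such $c_0$ is $2$.*

**Theorem 2 (One Spare Unit).** *Let $p=r+1$, and let Assumptions 1 and 2 hold. If $c<2$, then w.h.p. a minimizer exists, and*

$$\sigma^2\|W-W^*\|_F^2=\frac{c}{2(2-c)}+o(1).$$

*If $c>2$, assume also that $r=1$ or $\liminf\sigma_{r-1}/\sigma_r>1$. There is a standard normal variable $\xi=\xi_N$ such that, w.h.p., a minimizer exists if and only if $\xi>0$. When it exists,*

$$\frac{\sigma^2}{N}\|W-W^*\|_F^2=\frac{(c-2)^2}{c(c-1)}\cdot\frac1{\xi^2}+o(1).$$

**Comments on the Expressions.** The first formula is smooth at $c=1$ and has a pole at $c=2$. No second descent follows this pole. Beyond it, the squared distance to $W^*$ is larger by a factor of order $N$, and half of the time there is no minimizer.

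**Wide Networks.** The last result is non-asymptotic and does not use Assumption 1.

**Theorem 3 (Wide Networks).** *Let $X$ be any matrix of rank $r$ with $1\le r<N$, let $d\ge N+r$ and $p\ge N$, and let Assumption 2 hold. Then*

$$\mathbb P\big(\text{(1) has a minimizer}\big)\le e^{-d/2}+\big(1+e^{-36rd/(N-r)}\big)^{-(N-r)}.$$

*If there is no minimizer and $p\geq d$, then gradient flow on $B\mapsto\mathcal L(BB^T)$, started at any $B$ of rank $d$, has $\mathcal R(B(t)B(t)^T)\to\infty$ as $t\to\infty$.*

For fixed $r$ and bounded $d/N$, the bound is exponentially small in $N$. We have not optimized its constants.

## 4 Insights for Tied-Weight Denoisers

**Why Tying Can Hurt.** Suppose $Z^Tt=0$, and consider the weight vector $b=\epsilon^{-1/2}t+\epsilon^{1/2}y$. On the training inputs, $bb^TZ\to ty^TZ$ as $\epsilon\to0$. So the tied unit imitates an untied unit with encoder $y$ and decoder $t$. The price is the term $\epsilon^{-1}tt^T$, which is invisible in training and amplifies fresh noise.

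**Why the Threshold Is Two.** A spare unit solves a ridge regression whose penalty it selects itself. If that regression has $qd$ effective degrees of freedom, the unit lowers the loss in proportion to $q(1-q)$. It therefore seeks $d/2$ degrees of freedom. At most $N$ are available, so when $N<d/2$ the penalty is driven to zero and the unit escapes.

**Regularization and Data Augmentation.** Positive weight decay restores a minimizer. As the decay tends to zero, however, these minimizers form a minimizing sequence for (1), so their test error diverges whenever (1) has no solution. Augmentation offers another remedy. Repeating the data $m$ times with fresh noise preserves Assumption 1 and replaces $c$ by $c/m$. Thus $m>c$ copies make every width benign, and $m>c/2$ suffice for one spare unit.

## 5 Conclusion and Future Work

Tying the weights removes the peak at $d=N$, but it makes an overparametrized denoiser sensitive to even one unnecessary unit. We leave open whether there is a single sharp threshold for each $k\ge2$, and whether $c_0=2$ in Corollary 1 for every rank. It would also be useful to know which nonlinear activations allow the same escape.

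## A Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Matrix error terms are measured in Frobenius norm. In Sections A.1–A.4, statements hold w.h.p., and we may assume $p\le d$.

### A.1 Reduction to the Spare Units

**Coordinates.** Let $M=((ZV)^TZV)^{1/2}$ and $U_1=ZVM^{-1}$. Complete $V$ to an orthogonal matrix $[V\ V_\perp]$. Complete $U_1$ to an orthogonal matrix $[U_1\ U_2]$, choosing $U_2$ uniformly with independent randomness. In these bases,

$$Z=\begin{pmatrix}M&H_0^T\\0&D\end{pmatrix},\qquad X=\begin{pmatrix}X_1&0\\G_0&0\end{pmatrix},$$

where $X_1=M-U_1^TAV$ and $G_0=-U_2^TAV$. Since $AV_\perp$ is independent of $AV$, the matrices $G_0,H_0,D$ are independent. The last two have independent $\mathcal N(0,1/d)$ entries, and the law of $G_0$ is invariant under left rotations.

We have $U^TAV=O(d^{-1/2})$ and $(AV)^TAV=I+O(d^{-1/2})$. Hence

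$$M(M-\Sigma)+(M-\Sigma)\Sigma=M^2-\Sigma^2=O(1),\qquad MU_1^TAV=\Sigma U^TAV+(AV)^TAV=O(1).$$

It follows that

$$M=\Sigma+O(\sigma^{-1}),\qquad X_1=M+O(\sigma^{-1}),\qquad G_0^TG_0=I+O(d^{-1/2}).\tag{2}$$

**The spectrum.** Put $S=DD^T$, $\lambda_\pm=(1\pm c^{-1/2})^2$ and $\gamma=\sqrt{(1-1/c)_+}$. We use the following standard facts (Marchenko and Pastur, 1967; Davidson and Szarek, 2001).

The nonzero eigenvalues of $S$ lie in $[\lambda_--o(1),\lambda_++o(1)]$. Its spectral distribution converges to the law $\rho$ with mass $\gamma^2$ at zero and density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$ on $[\lambda_-,\lambda_+]$. Write $\rho[\phi]=\int\phi\,d\rho$. The function $q(\kappa)=\rho[\lambda/(\lambda+\kappa)]$ decreases from $1-\gamma^2$ to $0$ on $(0,\infty)$, and

$$\kappa=\frac{(1-q)(1-cq)}{cq}.\tag{3}$$

Let $u(\kappa)=-q'(\kappa)=\rho[\lambda/(\lambda+\kappa)^2]$. For $c>1$, equation (3) gives $u(0+)=1/(c-1)$. Let $P$ be the projection onto the column space of $D$, and let $P_0=I-P$.

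**The relaxed problem.** A feasible $W$ with invertible upper left block has the form

$$W=\begin{pmatrix}W_1&W_2^T\\W_2&W_2W_1^{-1}W_2^T+T_0\end{pmatrix},\qquad W_1\succ0,\quad T_0\succeq0,\quad\operatorname{rank}T_0\le k.$$

Its loss is $\Psi(W_1,W_2,T_0D)$, where

$$\Psi(W_1,W_2,F_0)=\|W_1M-X_1\|_F^2+\|W_2M-G_0\|_F^2+\|W_1H_0^T+W_2^TD\|_F^2+\|F_0-Y_0\|_F^2$$

and $Y_0=-W_2(H_0+D^TW_2W_1^{-1})^T$.

Let $\mathcal F_k$ be the closure of the cone $\{TD:T\succeq0,\ \operatorname{rank}T\le k\}$. A *relaxed solution* is a minimizer of $\Psi$ over $W_1\succ0$, $W_2$ and $F_0\in\mathcal F_k$. We rescale by setting $(Y,F,T)=\sqrt c\,\sigma\,(Y_0,F_0,T_0)$.

**Lemma 1.** *Relaxed solutions exist. The minimizers of (1) are exactly the matrices built from a relaxed solution and a representation $F=TD$ with $T\succeq0$ of rank at most $k$. In every relaxed solution, $F$ is a nearest point to $Y$ in $\mathcal F_k$, and*

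$$W_1=I+O(\sigma^{-2}),\qquad W_2=G_0\Sigma^{-1}-DH_0\Sigma^{-2}+O(\sigma^{-3}).\tag{4}$$

*Proof.* We have $\Psi(I,0,0)=O(1)$. By the first two terms of the loss, any feasible $W$ or any triple that does at least this well has $W_1=I+O(\sigma^{-1})$ and $W_2=O(\sigma^{-1})$. So $W_1$ is invertible there, and this sublevel set of $\Psi$ is compact. This proves everything except (4).

At a relaxed solution, $\|F_0-Y_0\|_F\le\|Y_0\|_F=O(\sigma^{-1})$, and the derivative of $Y_0$ in $(W_1,W_2)$ is $O(1)$. Stationarity in $W_1$ and $W_2$, with (2), therefore gives

$$(W_1-I)M^2+M^2(W_1-I)=O(1),\qquad W_2M^2=G_0M-DH_0+O(\sigma^{-1}).$$

Since $M^{-1}=\Sigma^{-1}+O(\sigma^{-3})$, equation (4) follows. ∎

**Lemma 2.** *Every minimizer of (1) satisfies*

$$\|W-W^*\|_F=\frac{\|T\|_F}{\sqrt c\,\sigma}+O(\sigma^{-2}).$$

*If $\|T\|_F=O(1)$, then $\mathcal E=o(1)$. If $\|T\|_F^2=\Omega(d)$, then $\mathcal E=\Omega(N/\sigma^2)$.*

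*Proof.* We have $U_1^TU=X_1\Sigma^{-1}=I+O(\sigma^{-2})$ and $U_2^TU=G_0\Sigma^{-1}$. By (4),

$$W=UU^T+U_2T_0U_2^T+O(\sigma^{-2}).$$

Also $W^*=UU^T+O(\sigma^{-2})$, which proves the first claim. Since $\sigma^{-4}=o(1/d)$, we get $\mathcal R(W^*)=(r+o(1))\eta^2/d$.

If $\|T\|_F=O(1)$, then $(I-W)U=O(\sigma^{-2})$ and $\|W\|_F^2=r+o(1)$, so $\mathcal E=o(1)$. The last claim follows from $\|W\|_F^2\ge\|W_1\|_F^2+\|T_0\|_F^2$ and $\sigma^2=O(N)$. ∎

Write

$$Y=G(\sigma\Sigma^{-1})H^T,\qquad G=-W_2\Sigma,\qquad H=\sqrt c\,(H_0+D^TW_2W_1^{-1}),$$

and let $g,h$ be the last columns of $G,H$. The next lemma says that $G$ and $H$ behave as if they were independent of $D$ and of each other.

Call a family of functions *admissible* if it is uniformly bounded and uniformly Lipschitz on $[0,\lambda_++1]$. When $c>1$, we require this only on $\{0\}\cup[\lambda_-/2,\lambda_++1]$.

**Lemma 3.** *Uniformly over relaxed solutions and over $\phi$ in an admissible family, $H^TH=I+o(1)$ and*

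$$G^T\phi(S)G=\rho[\phi]I+o(1),\qquad H^TD^T\phi(S)DH=c\rho[\lambda\phi]I+o(1),\qquad G^T\phi(S)DH=O(d^{-1/2}).$$

*If $c>1$, then $\gamma\sqrt d\,h^TD^\dagger g=\xi+o(1)$, where $\xi$ is standard normal and does not depend on the relaxed solution.*

*Proof.* By (2), $G_0$ is within $O(d^{-1/2})$ of a uniformly random orthonormal frame $G_1$ independent of $D$ and $H_0$. For a fixed matrix $Q$ of bounded norm and the appropriate size, the entries of

$$G_1^TQG_1-\tfrac1d(\operatorname{Tr}Q)I,\qquad H_0^TQH_0-\tfrac1d(\operatorname{Tr}Q)I,\qquad G_1^TQH_0$$

have second moments $O(1/d)$. Extend $\phi$ to a Lipschitz function on $[0,\lambda_++1]$ and write

$$\phi(S)=\phi(0)I+\int_0^{\lambda_++1}\phi'(x)\mathbf 1_{S>x}\,dx.$$

Condition on $D$, integrate the absolute errors over $x$, and apply Markov's inequality. Uniformly in $\phi$, both $G_0^T\phi(S)SG_0$ and $H_0^TD^T\phi(S)DH_0$ equal $\frac1d\operatorname{Tr}(S\phi(S))I+O(d^{-1/2})$. Likewise $G_0^T\phi(S)G_0=\frac1d\operatorname{Tr}\phi(S)\,I+O(d^{-1/2})$ and $G_0^T\phi(S)DH_0=O(d^{-1/2})$.

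By (4),

$$G=-G_0+DH_0\Sigma^{-1}+O(\sigma^{-2}),\qquad H=\sqrt c\,(H_0+D^TG_0\Sigma^{-1})+O(\sigma^{-2}).$$

This gives the three claims with error $o(1)$. For the mixed form,

$$c^{-1/2}G^T\phi(S)DH=-G_0^T\phi(S)DH_0-G_0^T\phi(S)SG_0\Sigma^{-1}+\Sigma^{-1}H_0^TD^T\phi(S)DH_0+O(\sigma^{-2}).$$

The second and third terms cancel up to $O(\sigma^{-1}d^{-1/2})$, and $\sigma^{-2}=o(d^{-1/2})$. So the right side is $-G_0^T\phi(S)DH_0+o(d^{-1/2})$.

Finally, let $g_0,h_0$ be the last columns of $G_0,H_0$, and set $\xi=-\sqrt d\,h_0^TD^\dagger g_0/|D^\dagger g_0|$. This is standard normal, and $|D^\dagger g_0|^2\to1/(c-1)$. Taking $\phi(S)=S^\dagger$ finishes the proof. ∎

In particular, the singular values $\omega_1\ge\dots\ge\omega_r$ of $Y$ satisfy $\omega_1=1+o(1)$ and $\omega_r\ge1/\alpha-o(1)$. For $c>1$ we also have $Y^TP_0Y=\gamma^2Y^TY+o(1)$. From now on we use only Lemma 3 about $Y$, so we may compare different values of $k$ for the same $Y$.

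### A.2 Units and Optimality Conditions

Define $\operatorname{gain}(F)=\|Y\|_F^2-\|Y-F\|_F^2$. Call $F$ *optimal* if it maximizes the gain over $\mathcal F_k$. A *unit* is a matrix $tw^T\in\mathcal F_1$ with $|t|=1$. It is *finite* if $w=\theta D^Tt$ for some $\theta\ge0$, and *infinite* if $D^Tt=0$ and $w\ne0$.

Clearly $\mathcal F_k+\mathcal F_l\subset\mathcal F_{k+l}$. If $c>1$, then $D$ has full column rank. In that case every $tw^T$ with $D^Tt=0$ lies in $\mathcal F_1$, since it is the limit of $\epsilon^{-1}zz^TD$ for $z=t+\epsilon(D^\dagger)^Tw$.

Adding the best nonnegative multiple of $zz^TD$ to a matrix $F'$ raises its gain by

$$\frac{\big(z^T(Y-F')D^Tz\big)_+^2}{|z|^2\,|D^Tz|^2}.\tag{5}$$

**Lemma 4.** *Every $F\in\mathcal F_k$ is a sum of $k$ finite or infinite units $t_jw_j^T$, possibly zero, with orthonormal $t_j$. Their gains add. If $F$ is optimal, then in any such decomposition the $j$th unit has gain $|w_j|^2=t_j^TYw_j\le|Y^Tt_j|^2$.*

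*If that gain exceeds $\gamma^2+\delta$ for a fixed $\delta>0$, then the unit is finite, $|D^Tt_j|$ is bounded below, and $\theta_j=O(1)$.*

*Proof.* Let $T_nD\to F$, and write $T_n=\sum_{j\le k}\theta_{j,n}t_{j,n}t_{j,n}^T$ with orthonormal $t_{j,n}$. Along a subsequence, $t_{j,n}\to t_j$ and $\theta_{j,n}D^Tt_{j,n}=(T_nD)^Tt_{j,n}\to w_j$. If $D^Tt_j\ne0$, then $\theta_{j,n}$ converges. This gives the decomposition. The gain of $F$ is $\sum_j(2t_j^TYw_j-|w_j|^2)$, and optimality under rescaling of each unit gives $t_j^TYw_j=|w_j|^2$.

For fixed $\kappa>0$ and any unit vector $t$, Cauchy–Schwarz and Lemma 3 give

$$|Y^Tt|^2\le\|Y^T(S+\kappa)^{-1}Y\|\,(\kappa+|D^Tt|^2)\le(1-q(\kappa)+o(1))\,(1+|D^Tt|^2/\kappa).$$

Choose $\kappa$ with $1-q(\kappa)<\gamma^2+\delta/2$. This bounds $|D^Tt_j|$ below, and $\theta_j=|w_j|/|D^Tt_j|$. ∎

**First-order conditions.** Let $F=TD+J$ be optimal, where $T=\sum\theta_jt_jt_j^T$ collects the finite units and $J$ the infinite ones. When a representation $F=TD$ is given, we take its units from the eigendecomposition of $T$, so that $J=0$.

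Varying $T$ to $(I+\epsilon Q)T(I+\epsilon Q)^T$, for arbitrary $Q$, gives

$$\Lambda T=0,\qquad \Lambda:=(F-Y)D^T+D(F-Y)^T.$$

Choose an orthonormal basis $(e_j)$ of the range of $T$ with $e_l^TSe_j=\kappa_j\delta_{lj}$. Then $TSe_j=\kappa_jTe_j$ and $J^Te_j=0$, so $\Lambda e_j=0$ reads

$$(S+\kappa_j)Te_j=(Y-J)D^Te_j+DY^Te_j.\tag{6}$$

Conditions of this type are familiar from low-rank solutions of Lyapunov equations (Benner and Breiten, 2014).

Now suppose $J=0$. If some $\kappa_j=0$, subtract the largest multiple of $e_je_j^T$ that keeps $T\succeq0$. This preserves $TD$ and lowers both the rank and the norm of $T$. So, when proving nonexistence or a lower bound on $\|T\|_F$, we may assume that all $\kappa_j>0$. Define

$$s_j=\sqrt{\kappa_j},\quad f_j=D^Te_j/s_j,\quad a_j=Yf_j,\quad b_j=Y^Te_j,\quad R_j=(S+\kappa_j)^{-1},\quad T_{jl}=e_j^TTe_l,$$

and write $q_j=q(\kappa_j)$, $u_j=u(\kappa_j)$. The $f_j$ are orthonormal, so $\sum_j(|a_j|^2+|b_j|^2)\le2\|Y\|_F^2$. We have

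$$Te_j=R_j(s_ja_j+Db_j),\qquad TD=\sum_js_jTe_jf_j^T.\tag{7}$$

The equations $e_l^T\Lambda e_j=0$ say that $n_{jl}:=\kappa_jT_{jl}-s_je_l^TYf_j$ is antisymmetric. Hence

$$\Delta_j:=\kappa_j|Te_j|^2-s_j\langle Te_j,a_j\rangle=\sum_lT_{jl}n_{jl},\qquad\sum_j\Delta_j=0.\tag{8}$$

On the other hand, substituting (7) gives exactly

$$\Delta_j=\kappa_j\big(b_j^TD^TR_j^2Db_j-a_j^TSR_j^2a_j\big)-s_j\chi_j,\qquad\chi_j:=a_j^T(S-\kappa_j)R_j^2Db_j.$$

The vectors $a_j$ and $b_j$ lie in the column spaces of $G$ and $H$. Lemma 3 therefore yields

$$\Delta_j=\kappa_j\Big[u_j\big(c|b_j|^2-|a_j|^2\big)+o(1)\big(|a_j|^2+|b_j|^2\big)\Big]-s_j\chi_j,\qquad\chi_j=O(d^{-1/2})|a_j||b_j|.\tag{9}$$

For $c>1$, this and the similar estimates below are uniform over $0<\kappa_j\le\|S\|$. Indeed, $\kappa/(\lambda+\kappa)$ and $\lambda/(\lambda+\kappa)^2$ are then admissible families, and the value $\phi(0)$ does not affect $\phi(S)D$. For $c\le1$ we use such estimates only when $\kappa_j$ is bounded below.

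### A.3 Proof of Theorem 2, One Spare Unit

Let $k=1$. First consider a nonzero finite optimum $T=\theta ee^T$. Drop the index $j$ and set $\mu=\theta s$. By Lemma 4, $\mu=e^TYf$ and the gain is $\mu^2$. Equation (7) gives

$$\mu e=\kappa Ra+sRDb,\qquad \mu f=D^TR(sa+Db).$$

Apply $Y^T$ to the first equation and $Y$ to the second. Provided $c>1$ or $\kappa$ is bounded below, Lemma 3 gives

$$\mu b=(1-q)Y^Ta+o(1),\qquad\mu a=cq\,Yb+o(1).\tag{10}$$

Pairing the first equation with $f$ gives $\mu^2=(1-q)|a|^2+o(1)$. If $\mu$ is bounded below, then so are $|a|,|b|\geq\mu$. Taking norms in (10) and multiplying then gives

$$\mu^2\le cq(1-q)+o(1).\tag{11}$$

**The case $c<2$.** By (3), $q(\kappa_*)=1/2$ for $\kappa_*=(2-c)/(2c)$. Let

$$z=(S+\kappa_*)^{-1}\big(\sqrt{\kappa_*}\,g+c^{-1/2}Dh\big).$$

Lemma 3 gives $z^TYD^Tz=\frac14\sqrt{c/\kappa_*}+o(1)$ and

$$2\sqrt{\kappa_*}\,|z||D^Tz|\le z^T(S+\kappa_*)z=1+o(1).$$

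By (5), the optimal gain is at least $c/4-o(1)$. Since $c/4>\gamma^2$, Lemma 4 shows that every optimum is finite, with $\kappa$ bounded below. Now (11) forces $q\to1/2$ and $\mu^2\to c/4$. Thus

$$\|T\|_F^2=\frac{\mu^2}{\kappa}\to\frac{c^2}{2(2-c)}.$$

Lemmas 1 and 2 give the first formula and show that overfitting is benign.

**The case $c\geq2$.** The best infinite unit has gain $\|P_0Y\|^2=\gamma^2+o(1)$. Since $q\le1/c\le1/2$, we have $cq(1-q)\le\gamma^2$, with equality only at $q=1/c$. By (11),

$$\max_{F\in\mathcal F_1}\operatorname{gain}(F)=\gamma^2+o(1)\qquad(c\ge2).\tag{12}$$

Now let $c>2$, with the gap assumption of the theorem.

Suppose the optimum is finite. Then $\kappa\to0$, $\mu\to\gamma$ and $|Yf|=|a|\to1$. The gap assumption implies $f=\pm h+o(1)$. After a change of sign, $a=g+o(1)$, and $b=\gamma h+o(1)$ by (10). The errors lie in the column spaces of $G$ and $H$, respectively. Also $(\lambda-\kappa)/(\lambda+\kappa)^2\to1/\lambda$ in $C^1$ on $[\lambda_-/2,\lambda_++1]$. So Lemma 3 gives $\sqrt d\,\chi=\xi+o(1)$.

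By (8), $\Delta=0$. Since $u\to1/(c-1)$ and $c\gamma^2-1=c-2$, equation (9) becomes

$$\sqrt d\,s=\frac{c-1}{c-2}\,\xi+o(1).\tag{13}$$

In particular, $\xi\ge-o(1)$.

Suppose instead that the optimum is infinite. Then it is a best rank-one approximation $\mu tf^T$ of $P_0Y$. So $f$ lies in the column space of $H$, and $f=\pm h+o(1)$. Take $F'=0$ and $z=t+\epsilon(D^\dagger)^Tf$ in (5), with small $\epsilon>0$. The resulting gain is

$$\frac{(\mu+\epsilon f^TD^\dagger Yf)^2}{1+O(\epsilon^2)}.$$

Optimality forces $f^TD^\dagger Yf\le0$. By Lemma 3, $\xi\le o(1)$.

Since $\xi$ is standard normal, w.h.p. all optima are finite when $\xi>0$ and all are infinite when $\xi<0$. In the finite case $\|T\|_F=\mu/s$, and (13) with Lemma 2 gives the second formula. ∎

### A.4 Proof of Theorem 1, Overfitting and Width

If $k=0$, then $T=0$. If $c<1$, the smallest eigenvalue of $S$ is bounded below. There are then no infinite units, and $\|TD\|_F\le\|Y\|_F$ gives $\|T\|_F=O(1)$. In both cases Lemmas 1 and 2 show that overfitting is benign.

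#### A.4.1 Benign overfitting beyond $c=1$

Section A.3 allows $c_1^-=2$. Fix any $k\geq 1$ and let $c\in[1,2]$. We show that each unit of an optimal $F=TD+J$ has gain bounded below in terms of $k$ alone.

Choose a smooth function $\zeta$ supported in $(1,2)$ with $\int\lambda^i\zeta\,d\lambda=0$ for $0\le i<k$ and $\int\lambda^k\zeta\,d\lambda=1$. A multiple of the $k$th derivative of a bump function will do. The density $\rho'$ of $\rho$ is smooth and bounded below on $[1,2]$, uniformly in $c\in[1,2]$. Pad the list $(\kappa_j)$ with zeros to length $k$, and put

$$\phi=\frac{\zeta}{\rho'}\prod_{j=1}^k(\lambda+\kappa_j),\qquad\phi_j=\frac{\phi}{\lambda+\kappa_j}.$$

These functions belong to an admissible family, with $\rho[\phi]=1$ and $\rho[\phi_j]=0$. Let $z=\phi(S)(g+S^\dagger Dh)$, and define $z_j$ in the same way from $\phi_j$. By Lemma 3,

$$z^TYD^Tz=c+o(1),\qquad|z||D^Tz|\le C_k,\qquad Y^Tz_j=o(1),\qquad YD^Tz_j=o(1),$$

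where $C_k$ depends only on $k$.

The vectors $z,z_j$ lie in the column space of $D$, so $J^Tz=J^Tz_j=0$. Since $z=(S+\kappa_j)z_j$, equation (6) gives

$$e_j^TTz=e_j^T(DY^Tz_j+YD^Tz_j)=o(1).$$

Hence $F^Tz=o(1)$.

Delete the $j$th unit from $F$, which loses $|w_j|^2$, and add the best multiple of $zz^TD$. By (5), this gains at least $(1/C_k-o(1)-|w_j|)_+^2$. Optimality therefore requires $|w_j|\ge1/(3C_k)$.

Choose $c_k^-\in(1,2]$ with $1-1/c_k^-\le1/(9C_k^2)$. For $1\le c<c_k^-$, Lemma 4 shows that every unit is finite and that $\|T\|_F=O(1)$. Lemmas 1 and 2 prove part 1.

#### A.4.2 At most $r$ spare units

Let $1\le k\le r$. Set $c_1^+=2$, and $c_k^+=\alpha^2(k+1)$ for $k\geq2$. Suppose that $c>c_k^+$ and that $TD$ is optimal.

A best rank-$k$ approximation of $P_0Y$ belongs to $\mathcal F_k$. On the other hand, the columns of $TD$ lie in the span of the $e_l$. So for each $j$,

$$\gamma^2\sum_{i\le k}\omega_i^2-o(1)\le\operatorname{gain}(TD)\le\sum_l|b_l|^2\le|b_j|^2+\sum_{i<k}\omega_i^2.$$

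Thus $c|b_j|^2-|a_j|^2\ge c\omega_k^2-k-1-o(1)$, which is bounded below by a positive constant. Summing (9) and using (8) gives

$$\sum_js_j^2\le O(d^{-1/2})\sum_js_j.$$

Hence $\max_j\kappa_j=O(1/d)$. But $\operatorname{gain}(TD)=\|TD\|_F^2=\sum_j\kappa_j|Te_j|^2$ is bounded below, so $\|T\|_F^2=\Omega(d)$. Lemma 2 proves part 2.

#### A.4.3 More than $r$ spare units

Let $k>r$ and $c\ge1+\epsilon$. Here $C$ denotes constants depending only on $r,\alpha,\epsilon$.

We first construct a competitor. The matrix $P_0Y$ lies in $\mathcal F_r$. For $z=\sqrt c\,Pg+(D^\dagger)^Th$, Lemma 3 gives

$$z^TYD^Tz\to c^{-1/2},\qquad|z|^2\to\frac{2c-1}{c-1},\qquad|D^Tz|^2\to2.$$

Since $z^TP_0=0$, equation (5) shows that

$$\max_{F\in\mathcal F_k}\operatorname{gain}(F)\ge\|P_0Y\|_F^2+\frac{c-1}{2c(2c-1)}-o(1).\tag{14}$$

Suppose that $TD$ is optimal. We show that it falls short of (14) when $\delta=\max(k,c)^{-1/2}$ is small. Let $\Pi=I-\sum_jf_jf_j^T$, so that $TD\Pi=0$.

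*Step 1: $\|\Pi H\|\le C\delta$.* Comparison with $P_0Y$ gives $\|TD-Y\|_F^2\le\|PY\|_F^2\le C/c$. In particular, $\|Y\Pi\|^2\le C/c$ and $\|\Lambda\|\le Cc^{-1/2}$.

Next, one of the $k$ units has gain at most $\|Y\|_F^2/k$. Replace it by a best rank-one approximation of $P_0Y\Pi$, which lies in $\mathcal F_1$. The rows of the new unit are orthogonal to those of the remaining units, so it gains $\|P_0Y\Pi\|^2$. Optimality gives $\|P_0Y\Pi\|^2\le C/k$.

Thus $\|P_0Y\Pi\|\le C\delta$. The claim follows from $G^TP_0G=\gamma^2I+o(1)$.

*Step 2: $\operatorname{Tr}(TS)\le C\delta c^{-1/2}+o(1)$.* Since $\Lambda e_j=0$ and $P_0\Lambda P_0=0$, we have

$$(Pe_l)^T\Lambda Pe_j=(P_0e_l)^T\Lambda P_0e_j=0.$$

Let $Q=(D^\dagger)^TH$. Because $(D^\dagger)^Tf_j=Pe_j/s_j$, Step 1 puts the columns of $Q$ within $C\delta$ of the span of the $Pe_j$. Hence

$$|\operatorname{Tr}Q^T\Lambda Q|\le C\delta c^{-1/2}.$$

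We now compute this trace. We have $D^TQ=H$ and $Q^TYH=o(1)$. By (7) and Lemma 3,

$$\tfrac12\operatorname{Tr}Q^T\Lambda Q=\sum_js_jf_j^THH^TD^\dagger R_j(s_ja_j+Db_j)+o(1)=\sum_jm_js_jf_j^Tb_j+o(1),$$

where $m_j=c\rho[\mathbf 1_{\lambda>0}/(\lambda+\kappa_j)]\ge1/9$. The errors sum to $o(1)$ because $\sum_j|H^Tf_j|(|a_j|+|b_j|)=O(1)$. Since $n_{jj}=0$, we have $s_jf_j^Tb_j=\kappa_jT_{jj}\ge0$. These numbers sum to $\operatorname{Tr}(TS)$, which proves the claim.

*Step 3: the contradiction.* Since $T\succeq0$, we have $\|PTD\|_F\le\|D\|\operatorname{Tr}(PTP)\le C\operatorname{Tr}(TS)$. Therefore

$$\operatorname{gain}(TD)\le\|P_0Y\|_F^2+2\|PY\|_F\|PTD\|_F\le\|P_0Y\|_F^2+C\delta/c+o(1).$$

This contradicts (14) once $\max(k,c)\ge K_\epsilon$, for a constant $K_\epsilon$ depending only on $r,\alpha,\epsilon$. By Lemma 1, problem (1) then has no minimizer.

So we can take $c_k^+\le\max(2,K_1)$ for every $k>r$, and $c_k^+\le1+\epsilon$ when also $k\ge K_\epsilon$. This proves part 3 and shows that $c_k^+\to1$.

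#### A.4.4 Rank-one data

It remains to prove that there is no minimizer when $r=1$, $k\ge2$ and $c\ge2$. Here $Y=gh^T$. Suppose that $TD$ is optimal. By (3),

$$\psi(\kappa):=\frac{q}{\kappa u}=-\frac{d\log\kappa}{d\log q}=\frac{\gamma^2}{\kappa}+\frac{1+q}{1-q}.\tag{15}$$

We bound $\sum_j\psi(\kappa_j)\Delta_j$ from both sides.

*Lower bound.* The inner product $\langle TD,Y\rangle$ equals both $\sum_js_j\langle Te_j,a_j\rangle$ and $\sum_j\langle Te_j,Db_j\rangle$. By (7) and Lemma 3,

$$\sum_j(1-q_j)|a_j|^2=\sum_jcq_j|b_j|^2+o(1).$$

Since $Y$ has rank one and $n_{jj}=0$, we have $|a_j||b_j|=\|Y\|\,|e_j^TYf_j|=\|Y\|s_jT_{jj}$. So $s_j\chi_j=o(1)\kappa_jT_{jj}$. As $\kappa\psi(\kappa)$ is bounded on $(0,\|S\|]$ and $q_j\le1/2$, equation (9) gives

$$\sum_j\psi(\kappa_j)\Delta_j=\sum_j(1-2q_j)|a_j|^2+o(1)(1+\operatorname{Tr}T)\ge-o(1)(1+\operatorname{Tr}T).$$

*Upper bound.* Rank one also gives $(e_l^TYf_j)(e_j^TYf_l)=(e_j^TYf_j)(e_l^TYf_l)$. Equivalently,

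$$(\kappa_jT_{jl}-n_{jl})(\kappa_lT_{jl}+n_{jl})=\kappa_j\kappa_lT_{jj}T_{ll}.$$

The matrix $(T_{jl})$ is positive definite, so for $j\ne l$,

$$(\kappa_j-\kappa_l)T_{jl}n_{jl}=n_{jl}^2+\kappa_j\kappa_l(T_{jj}T_{ll}-T_{jl}^2)>0.$$

The last term of (15) decreases in $\kappa$. Hence

$$\frac{\psi(\kappa_j)-\psi(\kappa_l)}{\kappa_j-\kappa_l}\le-\frac{\gamma^2}{\kappa_j\kappa_l}.$$

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $T$. By (8),

$$\sum_j\psi(\kappa_j)\Delta_j=\sum_{j<l}\big(\psi(\kappa_j)-\psi(\kappa_l)\big)T_{jl}n_{jl}\le-\gamma^2\sum_{j<l}(T_{jj}T_{ll}-T_{jl}^2)=-\gamma^2\sum_{j<l}\theta_j\theta_l.$$

*Comparison.* Put $\tau=\operatorname{Tr}T-\theta_1$. Then $\sum_{j<l}\theta_j\theta_l\ge\frac12\tau\operatorname{Tr}T$, so the two bounds give $\tau\operatorname{Tr}T\le o(1)(1+\operatorname{Tr}T)$. Since $\tau\le\operatorname{Tr}T$, this forces $\tau=o(1)$.

The units other than the largest thus gain at most $\|D\|^2\tau^2=o(1)$ in total. By (12), $\operatorname{gain}(TD)\le\gamma^2+o(1)$. This contradicts (14) and completes the proof of Theorem 1. ∎

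### A.5 Proof of Theorem 3, Wide Networks

In this section $P_0$ is the projection onto $\ker Z^T$, and $Z=\sum_{i\le N}s_iu_iv_i^T$ is the SVD, in decreasing order.

Since $d\ge N+r$, the matrix $[U\ A]$ has full column rank almost surely. So does $[U\ Z]$. Thus $Z$ has full column rank, and $P_0$ is injective on the column space of $X$.

**A necessary condition for a minimizer.** For $W\succeq0$, the matrix $WZ(Z^TWZ)^\dagger Z^TW$ is positive semidefinite, has rank at most $N$, and has the same product with $Z$. So for $p\ge N$, a minimizer $W$ of (1) minimizes $\mathcal L$ over the whole semidefinite cone. The necessary and sufficient conditions for this are

$$\Lambda:=(WZ-X)Z^T+Z(WZ-X)^T\succeq0,\qquad W\Lambda=0.$$

Since $P_0\Lambda P_0=0$ and $\Lambda\succeq0$, we have $P_0\Lambda=0$. This gives $P_0X=P_0WZ$. Set $Q=(ZZ^T)^\dagger\Lambda$, so that $ZZ^TQ=\Lambda$. Then

$$P_0XZ^TQ=P_0W\Lambda=0.$$

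By injectivity, $XZ^TQ=0$. Hence $(WZ-X)Z^TQ=0$, and so $Q^T\Lambda Q=0$. Positivity gives $\Lambda Q=\Lambda(ZZ^T)^\dagger\Lambda=0$. Together with $P_0\Lambda=0$, this shows that $\Lambda=0$. Finally, $u_i^T\Lambda u_i=0$ yields

$$u_i^TXv_i=s_i\,u_i^TWu_i\ge0\qquad\text{for all }i\le N.\tag{16}$$

**The probability of (16).** Put $x_i=d\,s_iu_i^TXv_i$. These numbers are almost surely nonzero. We have $\mathbb P(\|A\|>3)\le e^{-d/2}$ (Davidson and Szarek, 2001).

If $\|A\|\le3$, then $s_{r+1}\le3$. The matrix $(u_i^TXv_j)_{i,j>r}$ then has rank at most $r$ and, since $X=Z-A$, norm at most $6$. So $\sum_{i>r}x_i\le18rd$. It therefore suffices to bound the probability of

$$\mathcal A=\Big\{x_i>0\text{ for all }i>r,\quad\sum_{i>r}x_i\le18rd\Big\}.$$

For $I\subset\{r+1,\dots,N\}$, consider the map that negates the terms $s_iu_iv_i^T$ with $i\in I$. It preserves the law of $A$, whose singular vectors can be taken to be independent Haar frames, independent of the singular values. Relative to that law, $Z$ has density proportional to $e^{d\langle X,Z\rangle}=e^{\sum_ix_i}$. The map multiplies this density by $e^{-2\sum_{i\in I}x_i}$.

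The images of $\mathcal A$ under these maps have different sign patterns, so they are disjoint. Summing their probabilities gives

$$1\ge\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_{i>r}(1+e^{-2x_i})\Big]\ge\mathbb P(\mathcal A)\big(1+e^{-36rd/(N-r)}\big)^{N-r}.$$

The last step uses that $\log(1+e^{-2x})$ is convex and decreasing. This proves the bound.

**Gradient flow.** The flow is $\dot B=-2\Lambda(t)B$, with $\Lambda(t)$ evaluated at $W=BB^T$. It exists for all time because $\int\|\dot B\|_F^2\,dt$ is at most the initial loss. It preserves the rank of $B$.

By Łojasiewicz's theorem, a gradient trajectory of a real analytic function either tends to infinity in norm or converges to a critical point (Absil, Mahony and Andrews, 2005). Suppose it converges. Then $\Lambda_\infty B_\infty=0$. Since there is no minimizer, $\Lambda_\infty$ has a negative eigenvalue.

Let $\Pi$ project onto its negative eigenspace, on which $\Lambda_\infty\preceq-\nu I$ for some $\nu>0$. Put $\Phi(x)=|\Pi x|^2-|(I-\Pi)x|^2$. Choose $t_0$ such that $\|\Lambda(t)-\Lambda_\infty\|\le\nu/4$ for $t\ge t_0$. Since $B(t_0)$ has rank $d$, there is a vector $y$ with $\Phi(B(t_0)y)>0$. For $x(t)=B(t)y$, as long as $\Phi(x)>0$,

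$$\frac{d}{dt}\Phi(x)\ge4\nu|\Pi x|^2-\nu|x|^2\ge\nu\,\Phi(x).$$

So $\Phi(x(t))$ grows exponentially, which contradicts convergence. Hence $\|B(t)\|_F\to\infty$, and the test error diverges. ∎
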